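# Sufficient Bayes factors under differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are public, the Bayes factor is sufficient: one number serves every reader, whatever their prior odds, loss or significance level. Under differential privacy the best release depends on the reader, and serving readers separately exhausts any privacy budget. We show that a bounded increase of the budget restores sufficiency. For any $m$ hypotheses there is a $(2m-1)\varepsilon$-differentially private vector of Bayes factors from which the output of *every* $\varepsilon$-differentially private mechanism can be simulated exactly under each hypothesis. This holds at every sample size, with no condition on the model, the priors or the dimension. For two hypotheses, thresholding one $3\varepsilon$-private Bayes factor is at least as powerful as every $\varepsilon$-private test, at every level. The optimal factor is at least $\max\{m-1,(m+1)/2\}$. For approximate differential privacy no finite factor suffices, even with two hypotheses and conditionally i.i.d. records.

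**Keywords:** Bayes factors; Blackwell order; differential privacy; Neyman–Pearson lemma; sufficiency.

## 1 Introduction

An investigator who reports a Bayes factor need not know how it will be used. Each reader combines it with their own prior odds and loss, and decides between the hypotheses as well as the full data would allow. Thresholding it gives a most powerful test at every level.

Chakraborty and Datta (2024) set out to bring this way of reporting evidence to confidential data. They bound the Bayes factors of blocks of data through a mixture prior, average the logarithms and add Laplace noise. The number of blocks is tuned to maximize power at a chosen level, so different readers would want different releases. They leave the finite-sample theory open. Their program raises a basic question: can any single private Bayes factor do the work of all private tests?

We show that one can, at three times the privacy budget, and we determine the cost for any finite number of hypotheses up to a small constant factor. We first fix the notions needed to state this.

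### 1.1 Bayesian hypothesis testing

Let $\mathcal X$ be a measurable space of data sets, and let $\mathrm H_0,\dots,\mathrm H_{m-1}$ be $m\ge2$ hypotheses. Under $\mathrm H_k$ a parameter $\vartheta$ has prior $\Pi_k$ and the data have law $F_\vartheta$, so the marginal law is
$$P_k=\int F_\vartheta\,\Pi_k(d\vartheta).$$
The Bayes factor of $\mathrm H_k$ against $\mathrm H_j$ is the likelihood ratio of $P_k$ to $P_j$. When the alternatives are indexed by a grid of effect sizes, their Bayes factors against $\mathrm H_0$ form a Bayes factor function (Johnson et al., 2023). Size and power always refer to the marginals $P_0$ and $P_1$.

Our positive results allow arbitrary probability measures $P_k$. We complete the $\sigma$-field of $\mathcal X$ under $\bar P=\sum_kP_k$, and write $[R]=\{1,\dots,R\}$.

### 1.2 Comparison of releases

A *mechanism* is a Markov kernel $M(\cdot\mid x)$ from $\mathcal X$ to a standard Borel space. Its output has law $MP_k$ under $\mathrm H_k$. A *test* is a mechanism with binary output, and is identified with its rejection probability $\phi(x)$.

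**Definition 1** (Blackwell, 1953). $M$ is *at least as informative* as $M'$, written $M\succeq M'$, if a single Markov kernel carries $MP_k$ to $M'P_k$ for every $k$.

A *decision problem* is a finite set $A\subset[0,1]^m$ of actions. The coordinate $a_k$ of an action is its utility under $\mathrm H_k$, multiplied by the reader's prior probability of $\mathrm H_k$. A *procedure* is a mechanism $D$ with values in $A$. Its mean action and its payoff are
$$v(x)=\sum_{a\in A}a\,D(a\mid x),\qquad W(D)=\sum_k\int v_k\,dP_k .$$
Let $V(M,A)$ be the largest payoff obtainable by post-processing $M$. The Blackwell–Sherman–Stein theorem states that $M\succeq M'$ if and only if $V(M,A)\ge V(M',A)$ for every decision problem $A$ (Blackwell, 1953; Torgersen, 1991).

Let $\Delta$ be the probability simplex in $\mathbb R^m$. A release $Q\in\Delta$ is *calibrated* if, under equal prior probabilities, the posterior probability of $\mathrm H_k$ given $Q$ is $Q_k$. Then $Q_k/Q_j$ is exactly the Bayes factor of the released information.

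### 1.3 Differential privacy

Fix a symmetric relation of neighborhood on $\mathcal X$. Usually two data sets are neighbors if they differ in one record, but any relation is allowed.

**Definition 2** (Dwork et al., 2006a,b). $M$ is *$(\varepsilon,\delta)$-private* if $M(E\mid x)\le e^\varepsilon M(E\mid x')+\delta$ for all events $E$ and all neighbors $x,x'$. It is *$\varepsilon$-private* if this holds with $\delta=0$.

The inequality is required for all neighbors, including data sets that are impossible under every hypothesis. It is preserved by post-processing and by mixing mechanisms with data-independent weights.

**Definition 3.** $M$ is *$\varepsilon$-sufficient* if $M\succeq M'$ for every $\varepsilon$-private mechanism $M'$.

The raw data are $\varepsilon$-sufficient. We ask how private an $\varepsilon$-sufficient release can be.

### 1.4 Relevant literature

Peña and Barrientos (2024) and Chakraborty and Datta (2024) build private Bayes factors by the subsample-and-aggregate method of Nissim et al. (2007). Their statistical guarantees are asymptotic.

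Finite-sample optimality for many readers at once is known in special cases. Ghosh et al. (2012) establish it for a single count, and Awan and Slavković (2018) give uniformly most powerful private tests for binomial data. Brenner and Nissim (2014) show that universal optimality fails for sums, histograms and pairs of counts, and call for an approximate notion. Fernandes et al. (2022) give further impossibility results. Wang et al. (2025) find Blackwell-optimal releases for a binary secret under inferential privacy, which is a different constraint.

For simple hypotheses and i.i.d. data, Canonne et al. (2019) show that a noisy clamped likelihood ratio has optimal sample complexity up to a constant, at a fixed error probability. Jacobsen et al. (2026) find the optimal asymptotic growth rate of private e-values. Chen et al. (2026) give asymptotically efficient tests under Gaussian differential privacy, and note the absence of an exact private Neyman–Pearson lemma.

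### 1.5 Our contributions

First, Theorem 3.2 shows that every problem with $m$ hypotheses has a calibrated, $\varepsilon$-sufficient, $(2m-1)\varepsilon$-private release. Second, Algorithm 1 merges any finite list of private procedures into one release with this budget, however long the list, with an arbitrarily small loss of payoff. Third, Theorems 4.1 and 4.2 show that linear growth in $m$ is necessary and that the conclusion fails for approximate privacy.

The results differ from the optimality theorems above in three ways.

1. They are exact at every sample size.
2. They cover composite hypotheses, arbitrary priors and dependent records.
3. One release serves all levels, prior odds and losses, and measures evidence in both directions.

The price is the factor in the budget, or alternatively in the sample size (Corollary 3.2.2). Also, the exactly sufficient release is obtained as a limit, whereas the tests cited above have explicit forms.

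Section 2 introduces the basic mechanism. Section 3 chooses its weights and derives sufficiency. Section 4 gives the lower bounds, and Section 5 discusses what remains open. All proofs are in the appended supplementary material.

## 2 General framework

Suppose that $R$ readers have decision problems $A_1,\dots,A_R$ and $\varepsilon$-private procedures $D_1,\dots,D_R$, with mean actions $v_1,\dots,v_R$. Running all the procedures can cost $R\varepsilon$. We run none of them, and use only a weighted average of their mean actions.

### 2.1 Regret and mechanism specification

For $y\in\mathbb R^m_+$, let $a_r(y)$ maximize $\langle y,a\rangle$ over $A_r$, with ties broken by a fixed order. This is the best action for reader $r$ when the likelihoods of the hypotheses are proportional to $y$. Judged by these likelihoods, the expected regret of $D_r$ at the data set $x$ is
$$s_r(y,x)=\langle y,\,a_r(y)-v_r(x)\rangle=\sum_{a\in A_r}\langle y,\,a_r(y)-a\rangle\,D_r(a\mid x).\tag{2.1}$$
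Fix a probability vector $w$ on $[R]$ and a small $\kappa>0$. Put
$$S(y,x)=\kappa\sum_ky_k+\sum_{r=1}^Rw_r\,s_r(y,x).$$
The mechanism $M_w$ releases a point $U\in\Delta$ with density
$$p(u\mid x)=\frac{S(u,x)^{-m}}{Z(x)},\qquad Z(x)=\int_\Delta S(u,x)^{-m}\,du .\tag{2.2}$$
Reader $r$ then takes the action $a_r(U)$.

The density (2.2) is an exponential mechanism (McSherry and Talwar, 2007) with score $-m\log S$. It is also a one-sided version of the barycentric coordinates of Wachspress (1975), in the form given for convex sets by Warren et al. (2007). Lemma 2.2 below adapts their identity that these coordinates reproduce linear functions.

### 2.2 Properties

**Lemma 2.1.** *$M_w$ is $(2m-1)\varepsilon$-private.*

The main reason is that (2.1) is a nonnegative combination of output probabilities of a private procedure. Hence $S$ changes by at most a factor $e^\varepsilon$ between neighbors, for any $R$.

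**Lemma 2.2.** *For every data set $x$, in each of the $m$ coordinates,*
$$\sum_rw_r\,\mathrm E\,[a_r(U)\mid x]\ \ge\ \sum_rw_r\,v_r(x)-\kappa .$$

Define the gain of reader $r$ by $g_r(w)=W(a_r(U))-W(D_r)\in[-m,m]$. Integrating coordinate $k$ against $P_k$ and summing gives the following.

**Corollary 2.2.1.** *For every $w$, $\ \sum_rw_r\,g_r(w)\ge-m\kappa$.*

For two hypotheses the mechanism has a closed form. Let $0=t_0<t_1<\dots<t_{R+1}=1$. Suppose reader $r$ has actions $(t_r,0)$ for acceptance and $(0,1-t_r)$ for rejection, and uses the test $\phi_r$. At $y=(1-u,u)$,
$$S(u,x)=\kappa+\sum_rw_r\big\{(u-t_r)_+\,(1-\phi_r(x))+(t_r-u)_+\,\phi_r(x)\big\}.$$
Reader $r$ rejects when $U>t_r$. Since $S$ is affine between thresholds,
$$\mathrm P(t_j<U<t_{j+1}\mid x)\ \propto\ \frac{t_{j+1}-t_j}{S(t_j,x)\,S(t_{j+1},x)} .$$
For the tests of Chakraborty and Datta (2024) with a fixed partition, $\phi_r(x)$ is a Laplace tail probability. The formula therefore applies directly to a collection of their tests with different partitions, truncation levels and cut-offs.

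## 3 Sufficient differentially private Bayes factors

Corollary 2.2.1 says that the readers lose almost nothing on average, for every way of averaging. A minimax argument turns this into a guarantee for each reader.

### 3.1 Selection of the weights

We use exponential weighting, in the manner of Freund and Schapire (1999). The weights are computed from simulated data and consume no privacy budget.

**Algorithm 1 (Merging private procedures).**

1. **Input.** The procedures $D_1,\dots,D_R$, the constant $\kappa$, a number of rounds $I$ and a Monte Carlo size $N$. Let $w^1$ be uniform.
2. For $i=1,\dots,I$:
   - Simulate $N$ data sets from each $P_k$, and apply $M_{w^i}$ to each.
   - For each $r$, let $\hat g^i_r$ be the sum over $k$ of the average of $a_{r,k}(U)-v_{r,k}(x)$ over the simulations from $P_k$.
   - Set $w^{i+1}_r\propto w^i_r\exp\{-m^{-1}\hat g_r^i\sqrt{2\log R/I}\}$.
3. **Output.** Draw $i$ uniformly from $[I]$ and apply $M_{w^i}$ to the confidential data.

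**Theorem 3.1.** *For every outcome of the simulations, the mechanism in step 3 is $(2m-1)\varepsilon$-private. With probability at least $1-\beta$ over the simulations, its output $U$ satisfies, for all $r\in[R]$,*
$$W(a_r(U))\ \ge\ W(D_r)-m\left\{\kappa+\sqrt{\frac{2\log R}{I}}+2\sqrt{\frac{2\log(2RI/\beta)}{N}}\right\}.$$

### 3.2 Sufficiency and consistency

The budget does not depend on $R$, $\kappa$, $I$ or $N$. We can therefore let the list exhaust a dense set of decision problems while the error tends to zero. This gives the main result.

**Theorem 3.2 (Private sufficiency).** *Let $P_0,\dots,P_{m-1}$ be any probability measures on $\mathcal X$, let the neighbor relation be arbitrary, and let $\varepsilon>0$. There is a $(2m-1)\varepsilon$-private mechanism with calibrated output $Q\in\Delta$ that is at least as informative as every $\varepsilon$-private mechanism.*

**Corollary 3.2.1 (Two hypotheses).** *There is a $3\varepsilon$-private statistic $B\in[0,\infty]$ with the following properties.*

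1. *The Bayes factor of $\mathrm H_1$ against $\mathrm H_0$ based on observing $B$ is $B$.*
2. *For every $\alpha\in[0,1]$, the size-$\alpha$ test that rejects for large $B$, randomizing at the cut-off, is at least as powerful as every $\varepsilon$-private test of size at most $\alpha$.*
3. *If $B'$ is the Bayes factor based on the output of any $\varepsilon$-private mechanism, then $\mathrm E_1\log B\ge\mathrm E_1\log B'$ and $\mathrm E_0\log(1/B)\ge\mathrm E_0\log(1/B')$.*

In the next two corollaries, the records are i.i.d. given $\vartheta$, and neighbors differ in one record.

**Corollary 3.2.2 (Unchanged budget).** *Let $n'\ge n\sum_{j=0}^{2m-2}e^{j\varepsilon}$. Some calibrated $\varepsilon$-private release from $n'$ records is at least as informative as every $\varepsilon$-private release from $n$ records.*

For two hypotheses the factor is $1+e^\varepsilon+e^{2\varepsilon}$, which is about $3.33$ at $\varepsilon=0.1$.

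Call a sequence of Bayes factors *consistent* if it tends in probability to $0$ under $P_0$ and to $\infty$ under $P_1$.

**Corollary 3.2.3 (Consistency).** *Fix two priors for which the non-private Bayes factor is consistent. If $n\varepsilon_n\to\infty$, the statistics $B$ of Corollary 3.2.1, built from $n$ records with $\varepsilon=\varepsilon_n$, are consistent.*

We add two remarks. First, the kernel in Definition 1 acts linearly. The release of Theorem 3.2 is thus also $\varepsilon$-sufficient for hypotheses that are mixtures of the $P_k$. A reader of a Bayes factor function may choose a prior on the grid of effect sizes without consulting the curator.

Second, nuisance parameters can be removed by invariance, as in Bayes factors based on test statistics (Johnson, 2005). For the $t$-test, apply the theorem to the orbits of $\mathbb R^n$ under positive rescaling, calling two orbits neighbors if they contain neighboring data sets. The law of the orbit depends only on $\mu/\sigma$. The resulting $B$ needs no prior on $\sigma$, has a null law free of $\sigma$, and is at least as informative as every scale-invariant $\varepsilon$-private release. This includes all releases built from block $t$ statistics.

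## 4 Lower bounds on the privacy budget

The lower bounds hold even if the release has only to match private tests.

**Theorem 4.1.** *In each case below there are $m$ hypotheses on a finite space such that no $c\varepsilon$-private mechanism is at least as informative as every $\varepsilon$-private test.*

- *(a) $m=2$, $c=1$ and $\varepsilon>0$ is arbitrary. The data are one record.*
- *(b) $c<(m-1)/2$ and $\varepsilon>0$ is arbitrary. The data are binary records.*
- *(c) $c<(m+1)/2$ and $\varepsilon$ is large enough. The data are one record.*
- *(d) $c<m-1$ and $\varepsilon$ is small enough. The data are $m-1$ counts, and neighbors differ by at most one in each count.*

Let $c_m$ be the infimum of the constants that can replace $2m-1$ in Theorem 3.2. Then
$$\max\Big\{m-1,\ \frac{m+1}2\Big\}\ \le\ c_m\ \le\ 2m-1 ,$$
and in particular $3/2\le c_2\le3$.

Approximate privacy behaves differently.

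**Theorem 4.2.** *Let $\varepsilon>0$, $0<\delta<1$ and $n=2\lceil\varepsilon^{-1}\log(1/\delta)\rceil+2$. For every $\varepsilon'<\infty$ and $\delta'<1/n$ there are two finitely supported priors on the law of a record with the following property. For $n$ conditionally i.i.d. records, no $(\varepsilon',\delta')$-private mechanism is at least as informative as every $(\varepsilon,\delta)$-private test.*

Since $n\delta\to0$ as $\delta\to0$, no budget of the form $(c\varepsilon,c\delta)$ suffices. For example, there are hypotheses on $44$ records for which no $(1000,\,0.02)$-private release matches all $(1,10^{-9})$-private tests.

## 5 Discussion

Under pure differential privacy, the cost of serving all readers at once is bounded in terms of the number of hypotheses alone. A curator with two hypotheses can publish one calibrated Bayes factor at budget $3\varepsilon$. No reader deciding between them would have done better by commissioning an analysis at budget $\varepsilon$. Like an ordinary Bayes factor, the release depends on the priors within the hypotheses, but its privacy does not depend on their being correct.

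We have not determined $c_m$ exactly. Algorithm 1 needs the output probabilities of the procedures it merges, and we do not know how to compute an exactly sufficient release efficiently in general. We also do not know whether a finite factor suffices under Gaussian differential privacy.

## Description of the supplementary material

Sections S1, S2 and S3, which follow the references, prove the results of Sections 2, 3 and 4 respectively.

---

# Supplementary material

## S1 Proofs of the lemmas of Section 2

On $\mathbb R^m_+$, the function $S(\cdot,x)$ is convex, piecewise linear, positively homogeneous and at least $\kappa\sum_ky_k$. We use the coordinates $y=tu$ with $t>0$ and $u\in\Delta$, normalizing $du$ so that $dy=t^{m-1}dt\,du$.

**Proof of Lemma 2.1.** Let $x,x'$ be neighbors, and write $S=S(\cdot,x)$ and $S'=S(\cdot,x')$. The coefficients $\langle y,a_r(y)-a\rangle$ in (2.1) are nonnegative and each $D_r$ is $\varepsilon$-private, so
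$$e^{-\varepsilon}S\le S'\le e^\varepsilon S.\tag{S1}$$
By the first expression in (2.1), $\ell=S'-S$ is linear.

Consider the convex bodies $K=\{y\ge0:S(y)\le1\}$ and $K'=\{y\ge0:S'(y)\le1\}$. Their volumes are $Z(x)/m$ and $Z(x')/m$. Let
$$\rho=1+\ell=(1-S)+S',$$
and let $a$ and $b$ be the minimum and maximum of $\rho$ on $K$. Since $0\le S\le1$ on $K$, (S1) gives $e^{-\varepsilon}\le a\le b\le e^\varepsilon$. For $u\in\Delta$, the point $u/S(u)$ lies in $K$, and therefore
$$S'(u)/S(u)=\rho\big(u/S(u)\big)\ge a.\tag{S2}$$

The map $y\mapsto z=y/\rho(y)$ sends $K$ into $K'$, because $S'(z)=S'(y)/\{1-S(y)+S'(y)\}\le1$. It is injective, with inverse $z\mapsto z/(1-\ell(z))$. Its Jacobian determinant is $\rho^{-m}(1-\ell/\rho)=\rho^{-m-1}$. Hence, for $Y$ uniform on $K$,
$$Z(x')/Z(x)\ge\mathrm E\,\rho(Y)^{-m-1}.$$

Let $y_*$ minimize $\rho$ on $K$. For $s\in[0,1]$, the set $y_*+s(K-y_*)$ lies in $K$ and has relative volume $s^m$. On it, the affine function $\rho$ is at most $a+s(b-a)$. Thus $\mathrm P\{\rho(Y)\le a+s(b-a)\}\ge s^m$, and
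$$\frac{Z(x')}{Z(x)}\ge\int_0^1\frac{m\,s^{m-1}\,ds}{\{a+s(b-a)\}^{m+1}}=\frac1a\left[\Big(\frac{s}{a+s(b-a)}\Big)^m\right]_0^1=\frac1{ab^m}.$$
Together with (S2), this gives
$$\frac{p(u\mid x')}{p(u\mid x)}=\Big(\frac{S(u)}{S'(u)}\Big)^m\frac{Z(x)}{Z(x')}\le\frac{b^m}{a^{m-1}}\le e^{(2m-1)\varepsilon}.\qquad\blacksquare$$

**Proof of Lemma 2.2.** Fix $x$, and let $Y$ have density proportional to $e^{-S(y,x)}$ on $\mathbb R^m_+$. Since
$$\int_0^\infty e^{-tS(u,x)}\,t^{m-1}\,dt=(m-1)!\,S(u,x)^{-m},$$
the vector $Y/\sum_kY_k$ has the law of $U$. So $a_r(Y)$ has the law of $a_r(U)$.

Outside finitely many hyperplanes,
$$\partial_kS(y,x)=\kappa+\sum_rw_r\{a_{r,k}(y)-v_{r,k}(x)\}.$$
Fix all coordinates other than $y_k$. Since $S\to\infty$ as $y_k\to\infty$,
$$\int_0^\infty\partial_kS\;e^{-S}\,dy_k=e^{-S}\big|_{y_k=0}\ge0 .$$
The derivative is bounded, so Fubini's theorem gives $\mathrm E\,\partial_kS(Y,x)\ge0$. This is the claim. $\blacksquare$

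## S2 Proofs of the theorems and corollaries of Section 3

**Proof of Theorem 3.1.** Step 3 mixes mechanisms of the form $M_w$ independently of the data, so privacy follows from Lemma 2.1.

Given the earlier rounds, $\hat g^i_r$ is an average of $N$ i.i.d. variables in $[-m,m]$ with mean $g_r(w^i)$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,
$$|\hat g^i_r-g_r(w^i)|\le\zeta:=m\sqrt{2\log(2RI/\beta)/N}\quad\text{for all }i,r.$$

For any $I$ loss vectors in $[0,1]^R$, exponential weighting with rate $\sqrt{8\log R/I}$ has total weighted loss at most $\sqrt{(I/2)\log R}$ above that of the best coordinate (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Algorithm 1 is this scheme for the losses $(\hat g^i_r+m)/(2m)$. So for every $r$,
$$\frac1I\sum_i\hat g^i_r\ \ge\ \frac1I\sum_i\langle w^i,\hat g^i\rangle-m\sqrt{\frac{2\log R}{I}} .$$
By Corollary 2.2.1, $\langle w^i,\hat g^i\rangle\ge-m\kappa-\zeta$. The gain of reader $r$ in step 3 is $I^{-1}\sum_ig_r(w^i)$, which is at least the left side minus $\zeta$. $\blacksquare$

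**Proof of Theorem 3.2.** Put $\varepsilon'=(2m-1)\varepsilon$. Enumerate the decision problems with rational coordinates as $A_1,A_2,\dots$. Let $V_r^*$ be the supremum of $W(D)$ over $\varepsilon$-private procedures for $A_r$, and let $\Omega=\prod_rA_r$.

*Step 1: finitely many readers.* Fix $j$. For each $r\le j$ choose an $\varepsilon$-private procedure with payoff at least $V^*_r-1/j$. Apply Theorem 3.1 with $\beta=1/2$ and error at most $1/j$, and fix a successful outcome of the simulations. Output the actions $a_r(U)$ for $r\le j$, and fixed actions for $r>j$. This is an $\varepsilon'$-private mechanism $M_j$ with values in $\Omega$. Its $r$th coordinate has payoff at least $V_r^*-2/j$ for every $r\le j$.

*Step 2: passage to the limit.* Enumerate the cylinder sets of $\Omega$ as $C_1,C_2,\dots$. The functions $(x,i)\mapsto M_j(C_i\mid x)$ are bounded in $L^2(\bar P\otimes\sum_i2^{-i}\delta_i)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\tilde M_j$ of $M_j,M_{j+1},\dots$ for which these functions converge in norm. After passing to a subsequence, $\tilde M_j(C_i\mid x)$ converges for all $i$ and all $x$ outside a $\bar P$-null set. Each $\tilde M_j$ is $\varepsilon'$-private and satisfies the payoff bounds of Step 1.

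To retain privacy on the null set, fix a free ultrafilter on the positive integers. For every $x$ and every cylinder $C$, define $M(C\mid x)$ as the limit of $\tilde M_j(C\mid x)$ along it. For each $x$ these limits are consistent finite-dimensional laws, so they define a probability measure on $\Omega$.

For every cylinder $C$ and all neighbors $x,x'$ we have $M(C\mid x)\le e^{\varepsilon'}M(C\mid x')$. The function $M(C\mid\cdot)$ agrees with a measurable function off a null set, so it is measurable for the completed $\sigma$-field. Both properties extend to Borel sets by the monotone class theorem. Thus $M$ is an $\varepsilon'$-private mechanism. By dominated convergence, its $r$th coordinate has payoff at least $V_r^*$ for every $r$.

*Step 3: sufficiency.* Let $M'$ be $\varepsilon$-private. Its post-processings are $\varepsilon$-private, so
$$V(M',A_r)\le V_r^*\le V(M,A_r)\quad\text{for all }r.$$
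Moving each action by at most $\eta$ in every coordinate changes $V$ by at most $m\eta$. Hence $V(M',A)\le V(M,A)$ for every decision problem $A$, and $M\succeq M'$ by the Blackwell–Sherman–Stein theorem.

*Step 4: calibration.* Choose versions $q_k$ of $d(MP_k)/d(M\bar P)$ with $q\in\Delta$ everywhere. Release $Q=q(\omega)$, where $\omega$ is the output of $M$. This is post-processing, and $Q$ is calibrated by construction. Since
$$V(M,A)=\int\max_{a\in A}\langle a,q\rangle\,d(M\bar P)$$
is attained by a function of $Q$, no value decreases. $\blacksquare$

**Proof of Corollary 3.2.1.** Take $B=Q_1/Q_0$. Property 1 is calibration. By sufficiency, the size and power of any $\varepsilon$-private test are attained by a randomized function of $B$, so property 2 follows from the ordinary Neyman–Pearson lemma. The expectations in property 3 are Kullback–Leibler divergences between the two output laws, and a Markov kernel cannot increase them. $\blacksquare$

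**Proof of Corollary 3.2.2.** Apply the mechanism of Theorem 3.2 to $n$ records drawn at random without replacement from the $n'$. Its output laws under the hypotheses are unchanged. Such subsampling turns $\varepsilon_0$-privacy into $\log\{1+(n/n')(e^{\varepsilon_0}-1)\}$-privacy (Balle et al., 2018). For $\varepsilon_0=(2m-1)\varepsilon$ and the stated $n'$, this is at most $\varepsilon$. $\blacksquare$

From here on, $\Lambda(z)=1/(1+e^{-z})$. Both $\log\Lambda$ and $\log(1-\Lambda)$ are 1-Lipschitz. Hence $\Lambda(\varepsilon f(x))$ is an $\varepsilon$-private test whenever $f$ changes by at most one between neighbors.

**Proof of Corollary 3.2.3.** The likelihood ratio of a sequence of experiments is consistent exactly when some tests have both error probabilities tending to zero. By sufficiency, it is enough to find $\varepsilon_n$-private tests with this property.

Given $\eta>0$, choose a block length $b$ and a non-private, non-randomized test on $b$ records with both marginal errors at most $\eta$. By Markov's inequality, its error given $\vartheta$ is at most $1/4$ outside a set of prior probability at most $4\eta$, under either hypothesis.

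Apply this test to $L=\lfloor n/b\rfloor$ disjoint blocks, let $C$ count the rejections, and reject with probability $\Lambda(\varepsilon_n(C-L/2))$. This test is $\varepsilon_n$-private. Since $\varepsilon_nL\to\infty$, the law of large numbers shows that its error tends to zero at every non-exceptional $\vartheta$. Both marginal errors therefore have upper limit at most $4\eta$. Now let $\eta\to0$. $\blacksquare$

## S3 Proofs of the theorems of Section 4

The following lemma converts sufficiency into a statement about estimation. Euclidean norms are written $|\cdot|$.

**Lemma S1.** *Let $d=m-1$, and let $\{F_\vartheta\}$ be a finite family of laws on a finite $\mathcal X$. Suppose that, for every choice of $m$ priors on this family, some $(\varepsilon',\delta')$-private mechanism is at least as informative as every $(\varepsilon,\delta)$-private test. Let $T$ be a mechanism with finitely many values in $[0,1]^d$, such that each test $\mathrm P(T_j>t\mid x)$ is $(\varepsilon,\delta)$-private. Then there is an $(\varepsilon',\delta')$-private $T'$ with values in $[0,1]^d$ such that*
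$$\mathrm E_\vartheta|T'-\eta|^2\le\mathrm E_\vartheta|T-\eta|^2\quad\text{for all }\vartheta\text{ and all }\eta\in\mathbb R^d.\tag{S3}$$
*In particular, $\mathrm E_\vartheta T'=\mathrm E_\vartheta T$.*

**Proof.** The difference of the two sides of (S3) is affine in $\eta$, which gives the last assertion. The $(\varepsilon',\delta')$-private mechanisms with values in $[0,1]^d$ form a convex, weakly compact set. It therefore suffices to obtain (S3) at the $m$ vertices $\eta_0,\dots,\eta_d$ of an arbitrary simplex, and then let the simplex grow.

Suppose this is impossible for some simplex. The compact convex set of vectors
$$\big(\mathrm E_\vartheta|T'-\eta_k|^2-\mathrm E_\vartheta|T-\eta_k|^2\big)_{k,\vartheta}$$
then misses the nonpositive orthant. A separating functional has nonnegative coefficients, which we write as $\lambda_k\Pi_k(\vartheta)$ with priors $\Pi_k$. For the corresponding marginals, every private $T'$ satisfies
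$$\sum_k\lambda_k\,\mathrm E_{P_k}|T'-\eta_k|^2>\sum_k\lambda_k\,\mathrm E_{P_k}|T-\eta_k|^2.\tag{S4}$$

Take the mechanism assumed to exist for these priors. There are functions $\psi_{j,t}\in[0,1]$ of its output with $\mathrm E_{P_k}\psi_{j,t}=P_k(T_j>t)$ for all $k$. Only finitely many tests are involved, so $\psi_{j,t}$ can be taken to be a step function of $t$. Put $T_j'=\int_0^1\psi_{j,t}\,dt$. Then $T'$ is private, and $\mathrm E_{P_k}T_j'=\mathrm E_{P_k}T_j$. Also,
$$(T_j')^2=2\int_0^1\psi_{j,t}\int_0^t\psi_{j,s}\,ds\,dt\le\int_0^12t\,\psi_{j,t}\,dt,$$
and the right side has mean $\mathrm E_{P_k}T_j^2$. This contradicts (S4). $\blacksquare$

**Proof of Theorem 4.1.**

*(a)* Let $\mathcal X=\{1,2,3\}$, with all pairs neighbors. Take $P_0=(\frac12,\frac12,0)$ and $P_1=(0,\frac12,\frac12)$, and put $\gamma=\Lambda(-\varepsilon)$. Suppose an $\varepsilon$-private mechanism, with output densities $q_1,q_2,q_3$, is at least as informative as every $\varepsilon$-private test.

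Some function $\psi\in[0,1]$ of its output has the size and power of the test $(\gamma,\gamma,1-\gamma)$. With $\psi_i=\int\psi q_i$, this gives $\psi_3-\psi_1=1-2\gamma=(e^\varepsilon-1)\gamma$. Privacy then forces $\psi_1\ge\gamma$ and $1-\psi_3\ge\gamma$, so $(\psi_1,\psi_2,\psi_3)=(\gamma,\gamma,1-\gamma)$. Hence for $i=1,2$,
$$\int\psi\,(e^\varepsilon q_i-q_3)=0=\int(1-\psi)(e^\varepsilon q_3-q_i).$$
The integrands are nonnegative, so $q_1=q_2$ almost everywhere. The test $(\gamma,1-\gamma,1-\gamma)$ similarly gives $q_2=q_3$. This contradicts $\psi_1\ne\psi_3$.

In the remaining cases, suppose the assertion fails. Lemma S1 then applies to the family of all point masses, with $\varepsilon'=c\varepsilon$ and $\delta=\delta'=0$. We specify the laws of the $T_j$, and take them independent given $x$. Parts (b) and (c) use the packing method of Hardt and Talwar (2010).

*(b)* For a large integer $n_0$, put
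$$\gamma=\Lambda(-\varepsilon n_0),\qquad L=\lfloor(8d\gamma)^{-1/2}\rfloor,\qquad\Xi=\{0,1/L,\dots,1\}^d .$$
A data set consists of bits $x_{\xi,i}$, for $\xi\in\Xi$ and $i\in[n_0]$. For $0\le t<1$, define
$$\mathrm P(T_j>t\mid x)=\Lambda\Big(\varepsilon\sum_{\xi,i}x_{\xi,i}\,\big(2\cdot\mathbf 1\{\xi_j>t\}-1\big)\Big).$$
These tests are $\varepsilon$-private. They are nonincreasing, right-continuous step functions of $t$, so they define a law on $[0,1]$ with finite support.

Let $x^\xi$ have ones exactly in block $\xi$. At $x^\xi$,
$$\mathrm E(T_j-\xi_j)^2=\gamma\{\xi_j^2+(1-\xi_j)^2\}\le\gamma .$$
By (S3), $\mathrm E|T'-\xi|^2\le d\gamma$ at $x^\xi$. By Markov's inequality, $T'$ then falls in the open ball $E_\xi$ of radius $1/(2L)$ about $\xi$ with probability at least $1/2$.

These balls are disjoint, and each $x^\xi$ differs from the zero data set in $n_0$ records. Summing their probabilities at the zero data set gives
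$$1\ge\tfrac12e^{-c\varepsilon n_0}(L+1)^d\ge\tfrac12(8d)^{-d/2}e^{(d/2-c)\varepsilon n_0}.$$
This is false for large $n_0$, because $c<d/2$.

*(c)* Define $\gamma$, $L$ and $\Xi$ as above with $n_0=1$, taking $\varepsilon$ so large that $L\ge2$. The data are one record $\xi\in\Xi$. Let $\mathrm P(T_j>t\mid\xi)$ equal $1-\gamma$ for $0\le t<\xi_j$, and $\gamma$ for $\xi_j\le t<1$. As before, $\mathrm E[\,|T'-\xi|^2\mid\xi]\le d\gamma$ and $\mathrm P(T'\in E_\xi\mid\xi)\ge1/2$.

At least half of the grid points have $\xi_1\ge1/2$, and their balls are at distance at least $1/4$ from the origin. Evaluating the risk at the record $0$ gives
$$d\gamma\ge\frac1{16}\cdot\frac{(L+1)^d}2\cdot\frac{e^{-c\varepsilon}}2 .$$
Since $\gamma\le e^{-\varepsilon}$, it follows that $e^{(d/2+1-c)\varepsilon}\le64d\,(8d)^{d/2}$. This is false for large $\varepsilon$, because $c<d/2+1$.

*(d)* Choose $L\ge2$ so that $c(1+\tau)<d$, where $\tau=2^{d+1}d^2/(L-1)$. Let $\mathcal X=\{0,\dots,L\}^d$ and $\theta=\varepsilon/(1+\varepsilon L)$. Take $T_j\in\{0,1\}$ with mean $(1+\theta x_j)/2$. Each $T_j$ is $\varepsilon$-private, since its probabilities change between neighbors by at most the factor $1+\theta/(1-\theta L)=1+\varepsilon$.

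By Lemma S1, $T'$ has the same mean as $T$. Rounding $2T'-1$ at random gives a $c\varepsilon$-private $\sigma\in\{-1,1\}^d$ with $\mathrm E[\sigma\mid x]=\theta x$. Write $p(\sigma\mid x)$ for its law, and put $\lambda=e^{c\varepsilon}-1$. Let $\operatorname{Av}$ denote the average over $x$ in the box $\{1,\dots,L-1\}^d$. Since $x+\sigma$ is a neighbor of $x$,
$$\sum_\sigma\operatorname{Av}\{p(\sigma\mid x+\sigma)-p(\sigma\mid x)\}\le\lambda .$$

Telescope each difference, changing one coordinate at a time. With $e_j$ the $j$th unit vector, the $j$th term is $\sigma_j$ times the average of $p(\sigma\mid x+e_j)-p(\sigma\mid x)$ over a translate of the box by a vector in $\{-1,0,1\}^d$. These increments are at most $\lambda$ in absolute value. Replacing the translate by the box thus changes each of the $2^dd$ terms by at most $2d\lambda/(L-1)$. After the replacement the total is
$$\sum_j\operatorname{Av}\{\mathrm E[\sigma_j\mid x+e_j]-\mathrm E[\sigma_j\mid x]\}=d\theta .$$
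Hence $d\theta\le\lambda(1+\tau)$. As $\varepsilon\to0$ we have $\lambda/\theta\to c$, so this is false for small $\varepsilon$. $\blacksquare$

**Proof of Theorem 4.2.** We combine Lemma S1 with the common-prefix device of Bun et al. (2015) and a Ramsey argument in the style of Alon et al. (2019).

Since $n\delta'<1$, we can choose integers $b,K\ge2$ such that
$$\tau:=\frac{1-3/b}{K}-\delta_K>0,\qquad\text{where }\ \delta_K=\frac{n\delta'}K+\frac{n^2}{K^2}.$$
Fix an integer $L>2e^{\varepsilon'}/\tau$. By Ramsey's theorem there is an $N$ with the following property. Every coloring of the $(K+1)$-subsets of $[N]$ with $(1+\lfloor4/\tau\rfloor)^{K+1}$ colors has a homogeneous set of size $K-1+3L$.

Records take values in $G=b^{-N}\mathbb Z\cap[0,1)$. Let $\vartheta$ range over the empirical distributions of $K$-tuples from $G$, and put $F_\vartheta=\vartheta^{\otimes n}$. Suppose that no pair of priors on this family has the asserted property.

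*Step 1: an estimator.* Put $h(0)=0$, $h(n)=1$ and $h(i)=\Lambda(\varepsilon(i-n/2))$ for $0<i<n$. The choice of $n$ gives $h(1)=1-h(n-1)\le\delta$. The tests
$$\mathrm P(T>t\mid x)=h\big(\#\{i:x_i>t\}\big)$$
are therefore $(\varepsilon,\delta)$-private, and $T$ always equals one of the records. Let $T'$ be given by Lemma S1 with $d=1$.

*Step 2: locating a depth.* Fix depths $\mathbf j=(j_1<\dots<j_K)$ in $[N]$. Draw $\omega$ uniformly from $[0,1)$, and draw $n$ indices independently and uniformly from $[K]$. An index $i$ yields the record $b^{-j_i}\lfloor b^{j_i}\omega\rfloor$. Run $T'$ on these records, and put $J=-\log_b|T'-\omega|$. Write $\mathrm P_{\mathbf j}$ for probabilities in this experiment.

Given $\omega$, the data have a law $F_\vartheta$, and every record is within $b^{-j_1}$ of $\omega$. By (S3) with $\eta=\omega$, we have $\mathrm E(T'-\omega)^2\le b^{-2j_1}$. Given $T'$ and the first $j_K$ base-$b$ digits of $\omega$, the point $\omega$ is uniform on an interval of length $b^{-j_K}$. These two facts give
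$$\mathrm P_{\mathbf j}(J\le j_1-1)\le1/b,\qquad\mathrm P_{\mathbf j}(J>j_K+1)\le2/b.\tag{S5}$$

Now let $\mathbf j$ and $\mathbf j'$ differ in one position, and use the same $\omega$ and the same indices for both. That position is drawn exactly once with probability at most $n/K$, and more than once with probability at most $n^2/K^2$. By the privacy of $T'$, for every event $E$,
$$\mathrm P_{\mathbf j}(J\in E)\le e^{\varepsilon'}\,\mathrm P_{\mathbf j'}(J\in E)+\delta_K.\tag{S6}$$

*Step 3: the contradiction.* For $s=\{s_0<\dots<s_K\}\subset[N]$, put $p_i(s)=\mathrm P_{s\setminus\{s_i\}}(J\le s_i)$. Color $s$ by the vector $(\lfloor4p_i(s)/\tau\rfloor)_{i=0}^K$, and let $H$ be a homogeneous set of size $K-1+3L$.

By (S5), $p_K(s)-p_0(s)\ge1-3/b=K(\delta_K+\tau)$. Each $p_i$ varies by at most $\tau/4$ over subsets of $H$. So there is an $i\in[K]$ such that
$$p_i(s)-p_{i-1}(s')\ge\delta_K+\tau/2\quad\text{for all $(K+1)$-subsets }s,s'\subset H.$$

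Set aside the $i-1$ smallest and the $K-i$ largest elements of $H$. Divide the rest into $L$ consecutive triples $\alpha_l<\beta_l<\gamma_l$. Let $\mathbf j^l$ consist of $\beta_l$ and the elements set aside. Taking $s=\mathbf j^l\cup\{\gamma_l\}$ and $s'=\mathbf j^l\cup\{\alpha_l\}$ gives
$$\mathrm P_{\mathbf j^l}(\alpha_l<J\le\gamma_l)\ge\delta_K+\tau/2 .$$
The tuples $\mathbf j^l$ differ only in position $i$. By (S6), each of these $L$ disjoint events has probability at least $e^{-\varepsilon'}\tau/2$ under $\mathrm P_{\mathbf j^1}$. This contradicts $L>2e^{\varepsilon'}/\tau$. $\blacksquare$
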